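\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{How Many Roles Does a Sparse Noisy Network Need?\\
Approximate Equitable Partitions and Small Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Because noise destroys exact symmetries, node roles are often extracted by looking for a partition with few classes that is nearly equitable.
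We determine when such a partition exists in a \emph{sparse noisy network}: a random graph with independent edges, bounded expected degrees and non-degenerate noise (it suffices that the edge probabilities are bounded away from one).
The edge probabilities are otherwise arbitrary.
Up to constant factors and explicit additive terms, the least cost of a partition into $k$ roles lies between the numbers of edges that must be deleted to split the network into pieces of size $O(\log k)$ and into pieces of size $\Omega(\log k/\log\log k)$.
Hence every positive cost per node can be reached with a bounded number of roles if and only if the network is hyperfinite, that is, close to a disjoint union of communities of bounded size.
In the stochastic block model with finitely many blocks and constant expected degrees, the number of roles needed for a sufficiently small cost per node jumps from $O(1)$ to $\Theta(n)$ when the giant component appears.
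For supercritical bond percolation with $p<1$ on a grid of dimension $D\ge2$, the optimal cost per node is $\Theta((\log k)^{-1/D})$ for $3\le k\le n/\log^2 n$.
\end{abstract}

\section{Introduction}
A large network becomes easier to understand once its nodes have been sorted into a few groups.
Communities group nodes that are connected to one another.
Roles group nodes whose surroundings look alike, wherever they are located~\cite{rossi2015,rossi2020}.
A precise form of the second idea is the \emph{equitable partition} (EP), in which the class of a node determines how many neighbors it has in each class.
EPs yield exact reduced models for dynamics on networks~\cite{schaub2016} and govern what message passing neural networks can distinguish~\cite{morris2019}.

Exact EPs are fragile, and a little noise can leave only EPs with a huge number of classes.
Scholkemper and Schaub~\cite{ss} therefore proposed to fix the number $k$ of roles and to minimize a cost that measures the deviation from equitability.
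They also stress that roles and communities are different kinds of structure.
Their proposal raises a basic question: \emph{which noisy networks have a nearly equitable partition with few classes?}

There is one simple way to obtain such a partition.
Delete edges until the network falls into small communities, and let the role of a node be the shape of its community together with its position in it.
Without noise, this can be far from optimal.
A regular expander has a single exact role, although it cannot be split without deleting a constant fraction of its edges.

We show that this separation between roles and communities disappears in the presence of noise.
In every random graph with independent edges, bounded expected degrees and non-degenerate noise, a cheap partition into $k$ roles can be converted into a cheap cut into pieces of size $O(\log k)$, up to additive terms that we make explicit.

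\paragraph{Related Literature}
The cost function and the role-infused partition (RIP) model are due to Scholkemper and Schaub~\cite{ss}.
They prove that minimizing the cost is NP-hard on weighted graphs and give conditions for recovering planted roles.
Other relaxations prescribe a tolerance for the deviation at each node~\cite{kayali,squillace,boldi}, with applications to compression, embedding and rewiring~\cite{porcedda}.
For dense graphs, Garbe and Hladk\'y~\cite{garbe} construct examples in which a related degree condition requires a tower-type number of classes.

For random graphs, the closest results concern \emph{exact} EPs.
Color refinement separates all nodes of almost every graph~\cite{bes}.
Gaudio, R\'acz and Sridhar~\cite{gaudio} study canonical labelings after a random perturbation.
Anastos, Kwan and Moore~\cite{akm} show that flipping $O(n\log n)$ random pairs in any graph makes color refinement separate all nodes.
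They, and independently Verbitsky and Zhukovskii~\cite{vz}, also analyze color refinement on Erd\H{o}s--R\'enyi graphs of constant average degree.
Statements about exact EPs do not give a positive cost per node.
For example, every EP of a path has at least $n/2$ classes, while the partition with one class has cost $O(1)$.
To our knowledge, no lower bound on the cost per node was known that holds for a growing number of roles, even for sparse Erd\H{o}s--R\'enyi graphs.

Several ingredients of our proofs come from earlier work.
Hyperfinite graph sequences were introduced by Elek~\cite{elek}, see also~\cite{schramm}.
Describing such a graph by the shapes of its small pieces is standard in property testing~\cite{newmansohler}, and our upper bound does just this.
The link between EPs and walks goes back to Angluin~\cite{angluin}.
Exposing neighborhoods step by step and applying a Littlewood--Offord inequality~\cite{erdos} is also central to~\cite{akm}.
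Our final union bound is a Peierls-type argument~\cite{grimmett}.

\paragraph{Contribution}
All results concern the sparse noisy networks of Definition~\ref{def:noisy} and hold with high probability.
\begin{itemize}
\item We bound the optimal cost of $k$ roles from both sides by the cost of cutting the network into pieces of size roughly $\log k$, up to constant factors and additive terms (Theorem~\ref{thm:main}).
This characterizes the networks in which boundedly many roles reach any positive cost per node.
\item We show that a supercritical sparse block model with finitely many blocks needs $\Omega(n)$ roles to get below a fixed positive cost per node (Theorem~\ref{thm:sbm}).
\item We determine the optimal cost up to a constant factor for supercritical percolation on grids, for up to $n/\log^2n$ roles (Theorem~\ref{thm:grid}).
\item We give a polynomial-time algorithm that uses $k^{O(\log\log k)}$ classes and comes within a factor $O(\log\log k)$ of the best partition into $k$ roles, up to the same additive terms (Theorem~\ref{thm:alg}).
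\end{itemize}

\section{Notation and Preliminaries}
\noindent\textbf{Graphs.}
Graphs $G=(V,E)$ are undirected, unweighted and loopless, with $V=[n]=\{1,\dots,n\}$ and adjacency matrix $A$.
The ball $B_r(v)$ consists of the nodes at distance at most $r$ from $v$, and $\vol(X)=\sum_{v\in X}\deg(v)$.
Given an integer $\Delta$, a \emph{hub} is a node of degree greater than $\Delta$, and
\[
h_\Delta=\sum_{v:\ \deg(v)>\Delta}\deg(v)^2 .
\]
Logarithms are natural, $\one$ is the all-ones vector, and ``whp'' means with probability tending to one as $n\to\infty$.

\noindent\textbf{Communities.}
We write $\cut(s)$ for the least number of edges whose deletion leaves only components with at most $\max\{s,1\}$ nodes.
It measures how far $G$ is from a disjoint union of communities of size at most $s$.

\noindent\textbf{Partitions.}
An \emph{assignment} is a map $\phi:V\to[k]$.
Its classes $\phi^{-1}(i)$ may be empty.
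Its indicator matrix is $H\in\{0,1\}^{n\times k}$, and $\Pi=HH^\dagger$ is the orthogonal projection that averages over each class.
Row $v$ of $AH$ counts the neighbors of $v$ in each class, and we call it the \emph{profile} of $v$.

\subsection{Equitable Partitions and Their Cost}
An assignment is equitable if nodes in the same class have the same profile, that is, if $AH=\Pi AH$.
Every graph has a coarsest EP (cEP), which color refinement computes in polynomial time.
The short-term cost of~\cite{ss} is
\[
\Gamma(A,H)=\lVert AH-\Pi AH\rVert .
\]
Here $\lVert\cdot\rVert$ is either the sum of the absolute values of the entries ($\ell_1$) or the sum of their squares (squared $\ell_2$).
All our theorems hold for both choices.
We write $\Gamma_k$ for the minimum cost over all $\phi:V\to[k]$.
It is non-increasing in $k$.

\subsection{Sparse Noisy Networks}
\begin{definition}\label{def:noisy}
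Let $d\ge1$ and $0<\eta\le1$.
A random graph in which each pair $vw$ is an edge independently with probability $P_{vw}$ (and $P_{vv}=0$) is \emph{$(d,\eta)$-noisy} if, for every node $v$ and every $S\subseteq V$ with $|S|\ge n/2$,
\begin{equation}\label{eq:noisy}
\sum_{w\in V}P_{vw}\le d
\qquad\text{and}\qquad
\sum_{w\in S}P_{vw}(1-P_{vw})\ \ge\ \eta\sum_{w\in S}P_{vw}.
\end{equation}
\end{definition}

Throughout, $d$ and $\eta$ are fixed, while $P$ may depend on $n$ in any way.
The second condition holds whenever all $P_{vw}\le1-\eta$.
The definition thus covers block models with bounded expected degrees and probabilities bounded away from one, whatever the number of blocks.
It covers every bounded-degree graph in which each edge is lost with probability $\eta$.
It also covers the smoothed model in which each pair of a graph of maximum degree $d_0$ is flipped with probability $c/n$, for any fixed $c>0$.
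In that case one can take $d=d_0+c+1$ and $\eta=c/(3d)$ for large $n$.

\section{Few Roles Require Small Communities}
For an integer $\Delta$, put $K=\exp(3\log^3\Delta)$.
Our main result compares the role objective with the community objective.

\begin{theorem}\label{thm:main}
For all $d$ and $\eta$ there is $\Delta_0$ such that the following holds for every fixed integer $\Delta\ge\Delta_0$.
Whp a $(d,\eta)$-noisy network satisfies $h_\Delta\le e^{-\Delta/2}n$ and, simultaneously for all $3\le k\le n$,
\begin{equation}\label{eq:main}
\frac1K\cut(K\log k)-h_\Delta-k\log k-\frac nk
\ \le\ \Gamma_k\ \le\
4\Delta\left(\cut\Big(\frac{\log k}{K\log\log k}\Big)+h_\Delta\right).
\end{equation}
\end{theorem}

The upper bound is elementary and holds for all graphs.
The lower bound needs the noise, as a $3$-regular expander shows.
The terms $k\log k$ and $n/k$ are $o(n)$ whenever $1\ll k\ll n/\log n$.
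If the degrees are bounded, we can choose $\Delta$ so that $h_\Delta=0$.
In general, hubs do little harm because $Ke^{-\Delta/2}\to0$ as $\Delta\to\infty$.
This yields a characterization without error terms.

\begin{corollary}\label{cor:hyper}
For a sequence of $(d,\eta)$-noisy networks the following are equivalent.
\begin{enumerate}
\item[(a)] For every $\eps>0$ there is a $k$, independent of $n$, such that $\Gamma_k\le\eps n$ whp.
\item[(b)] The sequence is hyperfinite: for every $\eps>0$ there is an $s$, independent of $n$, such that $\cut(s)\le\eps n$ whp.
\end{enumerate}
\end{corollary}

The lower bound follows from a structural statement that says where to cut.
It compares an assignment with a proposed quotient matrix.
Let $R$ be the power of two with $\log^2\Delta\le R<2\log^2\Delta$, and let $W=\Delta^{R+5}$.
For large $\Delta$ we have $\Delta W\le K$.

\begin{definition}
A \emph{template} is a $k\times k$ matrix $Q$ of non-negative integers with row sums at most $\Delta$.
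A node $v$ \emph{fits} $(\phi,Q)$ if its profile equals row $\phi(v)$ of $Q$, and is a \emph{misfit} otherwise.
The \emph{core} of $(\phi,Q)$ is the set $Z$ of nodes $z$ such that all nodes of $B_{R-1}(z)$ fit.
\end{definition}

Every hub is a misfit, and there are at most $(k+1)^{\Delta k}$ templates.

\begin{theorem}\label{thm:core}
For all $d$ and $\eta$ there is $\Delta_0$ such that, for every fixed integer $\Delta\ge\Delta_0$, a $(d,\eta)$-noisy network has the following property whp.
For all $3\le k\le n$, all assignments $\phi:V\to[k]$ and all templates $Q$, at most $W(k\log k+n/k)$ nodes lie in components of $G[Z]$ with more than $W\log k$ nodes.
\end{theorem}

In other words, the surroundings of the nodes at which a role assignment fails form a separator of the network, apart from the exceptional nodes counted in the theorem.

To prove this, one would like to walk through the core, predict each degree from $Q$, and argue that so many correct predictions are unlikely.
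However, $Q$ only gives the multiset of roles around a node.
Recording which neighbor has which role can take more bits than the noise supplies.
We therefore record the roles of very few nodes and test the numbers of walks that start from them.
These tests are grouped into \emph{probes}.
A probe is described by $O(\log\Delta\log\log\Delta)$ bits, and it succeeds with probability $\exp(-\Omega(\log^2\Delta))$.
Where the graph grows slowly, a probe has to pass many tests.
Where it grows quickly, each test involves many random edges and is hard to pass.
This is why no assumption on the local geometry is needed.

\section{Counting and Extracting Roles}
We now apply these results to two standard models and to the optimization problem itself.

\subsection{The Stochastic Block Model}
Fix a finite set of blocks and a symmetric non-negative matrix $\Omega$ indexed by them.
Suppose that block $a$ contains $(\pi_a+o(1))n$ nodes, where $\pi_a>0$, and that nodes in blocks $a$ and $b$ are joined independently with probability $\Omega_{ab}/n$.
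Let $\lambda$ be the largest eigenvalue of $\Omega\operatorname{diag}(\pi)$.
This includes Erd\H{o}s--R\'enyi graphs and the loopless RIP model with probabilities of order $1/n$.

\begin{theorem}\label{thm:sbm}
In this model the following holds.
\begin{enumerate}
\item[(a)] If $\lambda\le1$, then for every $\eps>0$ there is a $k$, independent of $n$, such that $\Gamma_k\le\eps n$ whp.
\item[(b)] If $\lambda>1$, then there is an $\eps>0$ such that whp $\Gamma_k\ge\eps n$ for all $k\le\eps n$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} alone reaches $k$ of order $n/\log n$ in (b).
The proof gets to linear $k$ by treating large and small classes separately.
Part (b) also limits the repair of symmetries by editing.
If $m$ edge insertions and deletions produce a graph with an exact EP, then this partition has $\ell_1$ cost at most $4m$ in the original graph (see Lemma~\ref{lem:upper}).
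So a supercritical block model is whp at least $\eps n/4$ edits away from every graph whose cEP has at most $\eps n$ classes.

\subsection{Percolated Grids}
Spatial networks are typical examples of hyperfinite graphs.
For grids we can find the rate at which the cost decays.

\begin{theorem}\label{thm:grid}
Let $D\ge2$ and $p_c<p<1$, where $p_c$ is the critical probability for bond percolation on $\mathbb Z^D$.
Keep each edge of the grid $[\ell]^D$ independently with probability $p$, and let $n=\ell^D$.
There are constants $c,C>0$, depending only on $D$ and $p$, such that whp
\[
\frac{c\,n}{(\log k)^{1/D}}\ \le\ \Gamma_k\ \le\ \frac{C\,n}{(\log k)^{1/D}}
\qquad\text{for all }3\le k\le n/\log^2n .
\]
\end{theorem}

The intact grid has cost $o(n)$ with a single role.
After percolation, cost $\eps n$ takes $\exp(\Theta(\eps^{-D}))$ roles for small fixed $\eps$.
The theorem also shows that the scale $\log k$ in the lower bound of~\eqref{eq:main} cannot be improved.

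\subsection{Optimizing the Short-term Cost}
Theorem~\ref{thm:main} suggests that roles can be found by cutting first and refining afterwards.
Lee~\cite[Theorem 1.4]{lee} gives an $O(\log s)$-approximation algorithm for $\cut(s)$ whose running time is polynomial in $n$, uniformly in $s$.

\begin{algorithm}[H]
\KwIn{A graph $G$ and integers $k,\Delta$}
\KwOut{A partition of $V$}
Compute an edge set $F$ with Lee's algorithm for $s=\lceil K\log k\rceil$\;
Delete $F$ and all edges that meet a hub\;
Return the cEP of the remaining graph\;
\caption{Cut and refine.}\label{alg:cut}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Under the assumptions of Theorem~\ref{thm:main}, let $16\le k\le n$.
Algorithm~\ref{alg:cut} runs in randomized polynomial time.
Whp it returns a partition with at most $k^{C\log\log k}$ classes and cost at most
\[
C\log\log k\cdot\big(\Gamma_k+h_\Delta+k\log k+n/k\big),
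\]
where $C$ depends only on $\Delta$.
\end{theorem}

The algorithm does not need to know $P$, and no partition has to be planted.
Its output is compared with the best partition of the observed graph into $k$ classes.

\section{Conclusion}
In sparse networks with independent, non-degenerate edge noise, the cost of the most equitable partition into $k$ classes is governed by the cost of cutting the network into pieces of size about $\log k$.
Small communities are thus necessary, as well as sufficient, for an arbitrarily accurate description by boundedly many roles.
We used this to locate a phase transition in the block model, to find the rate of decay on percolated grids, and to obtain an approximation algorithm.

\paragraph{Limitations}
The results are asymptotic, and the constants are too large to give useful numerical bounds.
They do not cover growing expected degrees or dependent edges, and they concern the short-term cost only.
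The two sides of~\eqref{eq:main} differ by a factor of order $\log\log k$ in the size of the pieces, and we have not shown that this factor is necessary.
We also do not know whether the term $k\log k$ can be replaced by $O(k)$ in general.
Finally, our bounds say how well roles can describe the observed graph.
They do not rule out partial recovery of the roles of $\E[A]$.

\newpage
\section*{Supplementary Material}
\appendix

Except in Lemma~\ref{lem:upper}, which holds for every $\Delta\ge1$, we assume that $\Delta$ is large in terms of $d$ and $\eta$, and that $n$ is large in terms of $\Delta$.

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:hyper}}
We deduce both from Theorem~\ref{thm:core}, which is proved independently in Appendix~\ref{app:core}.

\begin{lemma}\label{lem:upper}
Let $F\subseteq E$, and let $G'$ arise from $G$ by deleting $F$ and all edges that meet a hub.
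The cEP of $G'$ has cost at most $4\Delta(|F|+h_\Delta)$ in $G$.
If all components of $G'$ have at most $s$ nodes, for an integer $s\ge1$, then it has at most $(s+1)^{\Delta s}$ classes.
\end{lemma}
\begin{proof}
Let $A'$ be the adjacency matrix of $G'$, let $H$ indicate its cEP, and let $m\le|F|+h_\Delta$ be the number of deleted edges.
Since $A'H=\Pi A'H$, we have
\[
AH-\Pi AH=(I-\Pi)(A-A')H .
\]
The matrix $(A-A')H$ has $\ell_1$ norm at most $2m$, and averaging does not increase this norm.
So the $\ell_1$ cost is at most $4m$.
This step applies equally to any $m$ insertions and deletions.
As $I-\Pi$ is an orthogonal projection, the squared $\ell_2$ cost is at most
$\sum_v(\deg_G(v)-\deg_{G'}(v))^2\le2\Delta m+h_\Delta$.
Both bounds are at most $4\Delta(|F|+h_\Delta)$.

The automorphism orbits of $G'$ form an EP.
Hence the cEP has at most as many classes as there are isomorphism types of rooted components.
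To encode such a type, label its nodes by elements of $[s]$, with label $1$ for the root.
For each of the $s$ labels, write its list of neighbors padded with zeros to length $\Delta$.
There are at most $(s+1)^{\Delta s}$ encodings.
\end{proof}

\begin{lemma}\label{lem:misfit}
(i) For every assignment $\phi$ of cost $\Gamma$ there is a template $Q$ whose set $X$ of misfits satisfies $\vol(X)\le4\Delta\Gamma+h_\Delta$.

(ii) If a set $X'$ contains all hubs, then at most $2\Delta^R\vol(X')$ edges meet a node within distance $R-1$ of $X'$.
\end{lemma}
\begin{proof}
(i) In each non-empty class choose a profile that is closest to the class mean, in $\ell_1$ or $\ell_2$ according to the cost.
Distinct integer vectors are at distance at least $1$.
So a node with a different profile is at distance at least $1/2$ from the mean, and contributes at least $1/4$ to the cost.
There are at most $4\Gamma$ such nodes.
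Use the chosen profile as the corresponding row of $Q$ if its sum is at most $\Delta$, and let all other rows be zero.
Every misfit is then a hub or one of these at most $4\Gamma$ nodes.

(ii) For $j\ge1$, at most $\vol(X')\Delta^{j-1}$ nodes are at distance exactly $j$ from $X'$, and each has degree at most $\Delta$.
So the number of edges in question is at most $\vol(X')(1+\Delta+\dots+\Delta^{R-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Hubs.}
For $x>\Delta$ we have $x^2\le e^{2x-\Delta}$, and $\E\,e^{2\deg(v)}\le\exp(d(e^2-1))\le e^{7d}$.
Thus $\E\,h_\Delta\le e^{7d-\Delta}n\le\frac12e^{-\Delta/2}n$.
Flipping the pair $vw$ changes $h_\Delta$ by at most $(\deg(v)+1)^2+(\deg(w)+1)^2$, whose second moment is bounded in terms of $d$.
The Efron--Stein inequality gives $\operatorname{Var}(h_\Delta)=O(\sum_{vw}P_{vw})=O(n)$.
By Chebyshev's inequality, $h_\Delta\le e^{-\Delta/2}n$ whp.

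\emph{Upper bound.}
Let $s=\lfloor\log k/(K\log\log k)\rfloor$.
If $s\ge1$, then $s+1\le\log k$, and therefore $(s+1)^{\Delta s}\le k$.
Apply Lemma~\ref{lem:upper} to an optimal cut.
If $s=0$, apply it to $F=E$, for which the cEP of $G'$ has one class.

\emph{Lower bound.}
Take an optimal assignment and the template from Lemma~\ref{lem:misfit}(i).
Delete all edges that meet a node outside the core $Z$.
Also delete all edges that meet a component of $G[Z]$ with more than $W\log k$ nodes.
All remaining components have at most $W\log k\le K\log k$ nodes.
By Lemma~\ref{lem:misfit} and Theorem~\ref{thm:core}, the number of deleted edges is at most
\[
2\Delta^R(4\Delta\Gamma_k+h_\Delta)+\Delta W\Big(k\log k+\frac nk\Big)
\le K\Big(\Gamma_k+h_\Delta+k\log k+\frac nk\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hyper}]
Assume (a) and let $0<\eps<1$.
Choose $\Delta$ with $Ke^{-\Delta/2}\le\eps/4$.
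By (a) and monotonicity, there is a $k\ge4K/\eps$ with $\Gamma_k\le\eps n/(4K)$ whp.
Then~\eqref{eq:main} gives $\cut(K\log k)\le\frac34\eps n+Kk\log k\le\eps n$ whp.

Assume (b).
Choose $\Delta$ with $4\Delta e^{-\Delta/2}\le\eps/2$, and then an integer $s$ with $\cut(s)\le\eps n/(8\Delta)$ whp.
Lemma~\ref{lem:upper} gives $\Gamma_k\le\eps n$ whp for $k=(s+1)^{\Delta s}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:core}}\label{app:core}
We first define probes and show that they can be placed in the core.
We then show that any prescribed probe is unlikely to succeed, and finish with a union bound over forests of probes.

\subsection{Probes}
For a template $Q$, let $B^Q_r(i)$ be the set of $i'\in[k]$ with $(Q^j)_{i,i'}>0$ for some $0\le j\le r$.

\begin{lemma}\label{lem:walks}
If all nodes of $B_r(v)$ fit $(\phi,Q)$ and $i=\phi(v)$, then
\[
(A^{r+1}\one)_v=(Q^{r+1}\one)_i
\qquad\text{and}\qquad
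\phi(B_{r+1}(v))=B^Q_{r+1}(i).
\]
\end{lemma}
\begin{proof}
The matrices $AH$ and $HQ$ agree in the rows of fitting nodes, and the row vector $e_v^\top A^j$ is supported on $B_j(v)$.
By induction, $e_v^\top A^jH=e_i^\top Q^j$ for $0\le j\le r+1$.
Multiplying by $\one$ gives the first claim.
Comparing supports gives the second, since all entries are non-negative.
\end{proof}

Fix a graph and a template $Q$, and write $R=2^L$.
We list subsets of $V\times[k]$ in lexicographic order, and call an integer in $[\Delta^7]$ a \emph{position}.

\begin{definition}
A \emph{probe} is specified by a starting pair $(v_1,i_1)\in V\times[k]$ and one position for each $a\in\{2,4,\dots,R/2\}$.
It runs in steps $j=1,2,\dots$.
In step $j$, write $j=a+r$, where $a$ is a power of two and $0\le r<a$.
If $r=0$ and $a\ge2$, let $(v_a,i_a)$ be the entry of $\Lambda_{j-1}$ at the position prescribed for $a$; the probe aborts if there is no such entry.
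Then, with $U_0=\emptyset$, put
\[
I_j=B_r(v_a),\qquad
\Lambda_j=B_{r+1}(v_a)\times B^Q_{r+1}(i_a),\qquad
U_j=U_{j-1}\cup I_j,\qquad
V_j=I_j\setminus U_{j-1}.
\]
Step $j$ \emph{passes} if $(A^{r+1}\one)_{v_a}=(Q^{r+1}\one)_{i_a}$.

The probe ends after the first step $T$ for which $|U_T|\ge\Delta$ or $T=R-1$.
Its \emph{body} is $U_T$ and its \emph{output} is $\Lambda_1\cup\dots\cup\Lambda_T$.
It is \emph{valid} if it does not abort, all its steps pass, $|U_T|\le\Delta^2$, and some edge joins $V_j$ to $V_{j+1}$ for every $j<T$.
\end{definition}

This definition involves the graph and $Q$, but no assignment.
Whether or not the center changes in step $j\ge2$, we have that
\begin{equation}\label{eq:grow}
\text{every node of $I_j$ lies in $I_{j-1}$ or has a neighbor in $I_{j-1}$.}
\end{equation}

\begin{lemma}\label{lem:exist}
Let $z$ be in the core of $(\phi,Q)$, and let $O\subseteq V$ satisfy $\dist(z,O)=R$.
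Let $y_0,y_1,\dots,y_R=z$ be a shortest path from $O$ to $z$.
There is a valid probe with starting pair $(y_1,\phi(y_1))$ whose body avoids $O$.
Its output has at most $\Delta^7$ entries and contains $(w,\phi(w))$ for every node $w$ with a neighbor in the body.
\end{lemma}
\begin{proof}
Run the steps with the centers $(v_a,i_a)=(y_a,\phi(y_a))$.
We check below that these centers can be specified by positions.
For $j=a+r$ we have
\[
I_j=B_r(y_a)\subseteq B_{r+R-a}(z)\subseteq B_{R-1}(z).
\]
So $I_j$ avoids $O$ and consists of fitting nodes.
By Lemma~\ref{lem:walks}, step $j$ passes and
$\Lambda_j=B_{r+1}(y_a)\times\phi(B_{r+1}(y_a))$.
In particular, $\Lambda_j$ contains $(w,\phi(w))$ for every $w$ with a neighbor in $I_j$, and $\Lambda_{2a-1}$ contains $(y_{2a},\phi(y_{2a}))$.

Fitting nodes have degree at most $\Delta$, and $|U_{T-1}|\le\Delta-1$.
By~\eqref{eq:grow}, $|U_T|\le(\Delta-1)(\Delta+1)\le\Delta^2$.
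The body and its neighbors make up at most $2\Delta^3$ nodes, so the output has at most $4\Delta^6\le\Delta^7$ entries.
Each center is therefore given by a position.

Finally, $\dist(y_j,O)=j$ and $y_j\in I_j$, while every node of $I_j$ is within distance $a+r=j$ of $O$.
Hence $y_j\notin U_{j-1}$, so $y_j\in V_j$.
The edge $y_jy_{j+1}$ joins $V_j$ to $V_{j+1}$ for $j<T$.
\end{proof}

\subsection{A Prescribed Probe Rarely Succeeds}
We use a weak form of the Kolmogorov--Rogozin inequality.
It follows from the antichain argument of Erd\H{o}s~\cite{erdos}.

\begin{lemma}\label{lem:lo}
Let $\xi_1,\dots,\xi_m$ be independent Bernoulli variables whose variances sum to $\sigma^2$, and let $x_1,\dots,x_m>0$.
Then $\Pr(\sum_ex_e\xi_e=b)\le(1+\sigma^2)^{-1/4}$ for every $b$.
\end{lemma}
\begin{proof}
We may assume $\sigma>0$.
Let $\xi'$ be an independent copy of $\xi$, and let $J$ be the number of indices at which they differ.
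Given these indices, the differences $\xi_e-\xi'_e$ on them are independent uniform signs.
The sign patterns with $\sum_ex_e(\xi_e-\xi_e')=0$ form an antichain.
By Sperner's theorem their probability is at most $2^{-J}\binom{J}{\lfloor J/2\rfloor}\le(1+J)^{-1/2}$.
Hence $\Pr(\sum_ex_e\xi_e=b)^2\le\E(1+J)^{-1/2}$, and by Jensen's inequality
\[
\Pr\Big(\sum_ex_e\xi_e=b\Big)^4\le\E\frac1{1+J}=\int_0^1\E\,u^J\,du
\le\int_0^1e^{-2\sigma^2(1-u)}du=\frac{1-e^{-2\sigma^2}}{2\sigma^2}\le\frac1{1+\sigma^2}.
\]
The last inequality is equivalent to $\tanh(\sigma^2)\le\sigma^2$.
\end{proof}

\begin{lemma}\label{lem:probe}
There is $c=c(d,\eta)>0$ with the following property.
Fix a template, a starting pair, the positions of a probe, and a set $O$ with $|O|\le n/2-\Delta$.
In a $(d,\eta)$-noisy network, condition on the status of all pairs of nodes that meet $O$.
Then the probability that the probe is valid and its body avoids $O$ is at most $\exp(-c\log^2\Delta)$.
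\end{lemma}
\begin{proof}
\emph{Exposure.}
Call step $j$ \emph{live} if it is carried out and $U_j\cap O=\emptyset$.
In a live step we reveal all pairs that meet $V_j$ and are not yet revealed.
Let $N_j$ be the number of edges among them, and put $N_j=0$ if step $j$ is not live.

Suppose that the steps before $j=a+r$ were live.
Then exactly the pairs meeting $O\cup U_{j-1}$ have been revealed.
They determine the center $(v_a,i_a)$, the ball $I_j$, whether step $j$ is live, and the row vector $x=e_{v_a}^\top A^r$.
Indeed, for $j\ge2$ the list $\Lambda_{j-1}$ depends only on pairs that meet $I_{j-1}$.
For $r\ge1$, a walk of length at most $r$ from $v_a$ uses only edges that meet $B_{r-1}(v_a)=I_{j-1}$.

Now let step $j$ be live.
The vector $x$ is non-negative and supported on $I_j$.
It is positive on $V_j$, because the nodes of $V_j$ are at distance exactly $r$ from $v_a$.
Therefore
\[
(A^{r+1}\one)_{v_a}=\sum_wx_w\deg(w)=b+\sum_{uw}(x_u+x_w)A_{uw},
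\]
where $b$ is already known, the last sum runs over the pairs revealed in step $j$, and all its coefficients are positive.

Let $\mu$ and $\sigma^2$ be the conditional mean and variance of $N_j$.
Sum~\eqref{eq:noisy} over $v\in V_j$ with $S=V\setminus(O\cup U_{j-1})$, which has at least $n/2$ nodes since $|U_{j-1}|<\Delta$.
Each pair revealed in step $j$ is counted once or twice, so $\mu\le d|V_j|$ and $\sigma^2\ge\eta\mu/2$.
Let $\mathcal E_j$ be the event that step $j$ is live, passes, and has $N_j\ge1$.
By Markov's inequality and Lemma~\ref{lem:lo}, its conditional probability satisfies
\begin{equation}\label{eq:step}
\Pr(\mathcal E_j)\le\min\big\{\mu,\ (1+\eta\mu/2)^{-1/4}\big\}\le\theta^4,
\qquad\theta=(1+\eta/4)^{-1/16}<1 .
\end{equation}
For the second inequality, use the first term if $\mu\le1/2$ and the second term otherwise.

\emph{A supermartingale.}
Put $M_j=\sqrt\Delta+N_1+\dots+N_j$.
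Suppose that step $j$ is live.
By~\eqref{eq:grow}, each node of $U_j$ other than $v_1$ is joined to a node that entered the body in an earlier step.
These edges are distinct, avoid $O$, and were revealed before step $j$.
Thus
\begin{equation}\label{eq:size}
|U_j|\le1+N_1+\dots+N_{j-1}\le M_{j-1},\qquad\text{and so}\qquad\mu\le dM_{j-1}.
\end{equation}
Let $\gamma=\log\Delta/(128d)$ and
\[
Y_j=\theta^{-j}\,(M_j/M_0)^\gamma\,\one[\mathcal E_1\cap\dots\cap\mathcal E_j],\qquad Y_0=1 .
\]
We claim that $(Y_j)$ is a supermartingale.
If step $j$ is not live, then $Y_j=0$.
Otherwise write $M=M_{j-1}$, and take expectations conditionally on the past.
Since $2\gamma/M\le1$, we have
$\E\,e^{2\gamma N_j/M}\le\exp(\mu(e^{2\gamma/M}-1))\le e^{4\gamma\mu/M}$.
The Cauchy--Schwarz inequality gives
\[
\E\big[(1+N_j/M)^\gamma\,\one[\mathcal E_j]\big]\le e^{2\gamma\mu/M}\Pr(\mathcal E_j)^{1/2}.
\]
If $\mu\le\Delta^{1/4}$, then by~\eqref{eq:step} and $M\ge\sqrt\Delta$ the right side is at most $\exp(2\gamma\Delta^{-1/4})\,\theta^2$.
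If $\mu>\Delta^{1/4}$, then by~\eqref{eq:step} and~\eqref{eq:size} it is at most
\[
e^{2\gamma d}\,(\eta\Delta^{1/4}/2)^{-1/8}=(2/\eta)^{1/8}\Delta^{-1/64}.
\]
Both bounds are at most $\theta$ for large $\Delta$, which proves the claim.

\emph{Conclusion.}
Suppose that the probe is valid and avoids $O$.
For $j<T$, the edge between $V_j$ and $V_{j+1}$ is revealed in step $j$, so $\mathcal E_j$ holds.
Either $T=R-1$, or $M_{T-1}\ge|U_T|\ge\Delta$ by~\eqref{eq:size}.
Hence
\[
Y_{T-1}\ge\min\{\theta^{-(R-2)},\ \Delta^{\gamma/2}\}\ge\exp(c\log^2\Delta)
\]
for some $c=c(d,\eta)>0$.
The maximal inequality for non-negative supermartingales completes the proof.
\end{proof}

\subsection{Forests of Probes}
A \emph{plan of type $(q,t)$} consists of the following data:
\begin{itemize}
\item $q$ \emph{seeds} $(v,i)\in V\times[k]$ with distinct nodes $v$;
\item an ordered rooted forest with $q$ roots and $t$ further vertices, whose roots stand for the seeds in increasing order of $v$;
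\item $L$ positions for each non-root vertex.
\end{itemize}
There are at most $4^{q+t}$ ordered forests on $q+t$ vertices.
So the number of plans of type $(q,t)$ is at most
\begin{equation}\label{eq:plans}
\binom nq(4k)^q\,(4\Delta^{7L})^t .
\end{equation}

Given a graph and a template, a plan is executed as follows.
A seed $(v,i)$ has body $\{v\}$ and output $B_1(v)\times B_1^Q(i)$.
Each non-root vertex runs a probe.
Its first position selects the starting pair from the output of its parent, and its other $L-1$ positions are those of the probe.
The plan \emph{succeeds} if all starting pairs exist, all $t$ probes are valid, and the $q+t$ bodies are pairwise disjoint.
Success does not depend on the order of execution, as long as parents precede their children.

\begin{lemma}\label{lem:plan}
For a fixed template, a fixed plan of type $(q,t)$ with $q+t\Delta^2\le n/2$ succeeds with probability at most $\exp(-ct\log^2\Delta)$.
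\end{lemma}
\begin{proof}
Reveal all pairs that meet a seed node, and run the probes in depth-first order, stopping at the first failure.
Before each probe, let $O$ be the union of the bodies so far.
Then $|O|\le q+(t-1)\Delta^2\le n/2-\Delta$.
The execution so far, including the next starting pair, is determined by the pairs that meet $O$.
All other pairs are still independent with their original probabilities.
Lemma~\ref{lem:probe} therefore applies to each of the $t$ probes in turn.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
\emph{A violation yields a successful plan.}
Suppose that, for some $k$, $\phi$ and $Q$, the components of $G[Z]$ with more than $W\log k$ nodes contain $m>W(k\log k+n/k)$ nodes in total.
Call these components large, and let $q\le m/(W\log k)$ be their number.
Choose a node $v$ in each of them, and take the pairs $(v,\phi(v))$ as seeds.
Put $t=\lceil m/\Delta^{R+3}\rceil$.

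We add $t$ valid probes one at a time, keeping all bodies disjoint.
We also maintain that each output has at most $\Delta^7$ entries and contains $(w,\phi(w))$ for every $w$ with a neighbor in the corresponding body.
For seeds this holds by Lemma~\ref{lem:walks}.

Suppose that fewer than $t$ probes have been added, and let $O$ be the union of the bodies.
Then $|O|\le q+m/\Delta^{R+1}$.
A core node within distance $R-1$ of $O$ is joined to $O$ by a path of length at most $R-1$ whose nodes all fit, and thus have degree at most $\Delta$.
The number of such core nodes is at most
\[
|O|\,\Delta^R\le m\Big(\frac1{\Delta^5\log k}+\frac1\Delta\Big)<m .
\]
So some large component contains a node at distance at least $R$ from $O$.
It is connected and also contains a seed, so it contains a node $z$ at distance exactly $R$ from $O$.
Add the probe given by Lemma~\ref{lem:exist}.
Its parent is the seed or probe whose body contains $y_0$, and the output of that parent contains the starting pair $(y_1,\phi(y_1))$.

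We obtain a successful plan of type $(q,t)$.
Since $W=\Delta^{R+5}$ and $m\le n$, its parameters satisfy
\begin{equation}\label{eq:range}
t\ge\Delta^2\Big(k\log k+\frac nk\Big),\qquad
q\le q_0:=\frac{t}{\Delta^2\log k},\qquad
q+t\Delta^2\le\frac n2 .
\end{equation}

\emph{No such plan succeeds.}
Fix $k$ and $t$ in the range~\eqref{eq:range}.
The number of templates is at most $(k+1)^{\Delta k}\le e^{2\Delta k\log k}\le e^t$.
Since $n/(k\log k)\le q_0\le n$, we have
\[
\sum_{q\le q_0}\binom nq(4k)^q\le\Big(\frac{4ekn}{q_0}\Big)^{q_0}\le(4ek^2\log k)^{q_0}\le k^{7q_0}=e^{7t/\Delta^2}\le e^t .
\]
Moreover $L=O(\log\log\Delta)$, so $4\Delta^{7L}\exp(-c\log^2\Delta)\le e^{-3}$ for large $\Delta$.
By~\eqref{eq:plans} and Lemma~\ref{lem:plan}, the probability that some plan satisfying~\eqref{eq:range} succeeds for some template is at most $e^te^te^{-3t}=e^{-t}$.
Finally, \eqref{eq:range} forces $\sqrt n\le t\le n$.
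Summing over $k$ and $t$, the probability of a violation is at most $n^2e^{-\sqrt n}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sbm}}
Let $d\ge1$ bound the entries of $\Omega$.
For large $n$ the model is $(d,1/2)$-noisy.
We use two results of Bollob\'as, Janson and Riordan~\cite[Sections 3.1, 3.2 and 9]{bjr}.
\begin{enumerate}
\item[(F1)] If $\lambda\le1$, then for every $\beta>0$ there is an $s$ such that whp at most $\beta n$ nodes lie in components with more than $s$ nodes.
\item[(F2)] If $\lambda>1$, then there is $0<\delta<1$ such that whp every graph obtained by deleting at most $\delta n$ edges has a component with at least $\delta n$ nodes.
\end{enumerate}
Statement (F2) is their stability theorem for the giant component.
If $\Omega$ is reducible, we apply it to an irreducible set of blocks with eigenvalue $\lambda$.

\begin{proof}[Proof of (a)]
By (F1), whp $\cut(s)\le\Delta\beta n+h_\Delta\le(\Delta\beta+e^{-\Delta/2})n$.
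Choosing first $\Delta$ and then $\beta$ shows that the sequence is hyperfinite, and Corollary~\ref{cor:hyper} applies.
\end{proof}

\begin{proof}[Proof of (b)]
Choose $\Delta$ with $Ke^{-\Delta/2}\le\delta/3$, and put $\eps=\delta/(18K\Delta)$ and $k=\lfloor\eps n\rfloor$.
By monotonicity it suffices to treat this $k$.
Let $J=\lceil\sqrt{\log n}\,\rceil$ and $\tau_*=(\log n)^{2J}=n^{o(1)}$.

\emph{Small classes support few edges.}
We first show that the following holds whp.
\begin{quote}
$(\ast)$ For all $\phi:V\to[k]$ and all templates $Q$, every set $S$ of fitting nodes from classes of size at most $\tau_*$ spans at most $|S|+2\Delta\eps n$ edges.
\end{quote}
Fix $s=|S|$ and let $m=s+\lceil2\Delta\eps n\rceil$.
There are at most $2^nn^s$ choices for $S$ and $\phi|_S$, and at most $n^{\Delta\eps n}$ choices for $Q$.
An edge $uv$ inside $S$ must satisfy $Q_{\phi(u),\phi(v)}>0$, which leaves at most $n\Delta\tau_*$ possible pairs.
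The probability that at least $m$ of them are edges is at most
\[
\Big(\frac{en\Delta\tau_*}{m}\Big)^m\Big(\frac dn\Big)^m=n^{-m+o(n)} .
\]
The union bound over $s$, $S$, $\phi|_S$ and $Q$ gives $n^{-\Delta\eps n+o(n)}\to0$, which proves $(\ast)$.

Now assume $(\ast)$, (F2), the conclusion of Theorem~\ref{thm:core}, that $h_\Delta\le e^{-\Delta/2}n$, and that all degrees are at most $\log n$.
All of these hold whp.
Suppose that some $\phi:V\to[k]$ has cost less than $\eps n$.
Lemma~\ref{lem:misfit}(i) gives a template $Q$ whose set $X$ of misfits has $\vol(X)\le(4\Delta\eps+e^{-\Delta/2})n$.
We construct a cut that contradicts (F2).

\emph{Separating the class sizes.}
The $J$ intervals $(\tau,\tau\log^2n]$ with $\tau=(\log n)^{2j}$, $j\in[J]$, are disjoint.
So for one such $\tau$, the classes whose size lies in the interval contain at most $n/J=o(n)$ nodes.
Call these classes medium.
Call the classes of size at most $\tau$ small, and the remaining ones large.

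Let $Y$ be the set of fitting nodes in large classes that have a neighbor in a small or medium class.
At most $\vol(X)+\Delta n/J$ nodes have a neighbor in a medium class.
If a fitting node of a large class $C$ has a neighbor in some small class, then all fitting nodes of $C$ have a neighbor in that class.
In this case $C$ has at most $\tau\log n\le|C|/\log n$ fitting nodes.
Hence $|Y|\le\vol(X)+o(n)$, and $\vol(X\cup Y)\le(\Delta+1)\vol(X)+o(n)$.

Delete all edges that meet a node within distance $R-1$ of $X\cup Y$, and all remaining edges that meet a medium class.
By Lemma~\ref{lem:misfit}(ii), these are at most $K\vol(X)+o(n)$ edges.
Every remaining edge joins two fitting nodes that are both in large classes or both in small classes.

\emph{Large classes.}
There are at most $n/\log^4n$ large classes.
Merge all other classes into one, which gives an assignment $\phi':V\to[k']$ with $k'=\lceil n/\log^2n\rceil$.
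Form a template $Q'$ by adding up the merged columns in the rows of the large classes, and setting all other rows to zero.
A node of a large class that fits $(\phi,Q)$ also fits $(\phi',Q')$.

Let $v$ be a node of a large class that is not yet isolated.
Then $B_{R-1}(v)$, taken in $G$, avoids $X\cup Y$.
By induction on the distance from $v$, it consists of fitting nodes of large classes.
So $v$ lies in the core of $(\phi',Q')$.
By Theorem~\ref{thm:core}, deleting $\Delta W(k'\log k'+n/k')=o(n)$ further edges leaves all such nodes in components of size at most $W\log n$.

\emph{Small classes.}
Consider the remaining graph on the fitting nodes of small classes.
Apply $(\ast)$ to the union of its components that contain a cycle.
Each of these components has a connected spanning subgraph with as many edges as nodes.
So after deleting at most $2\Delta\eps n$ edges, every component has at most one cycle.

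In each component with more than $\sqrt n$ nodes, delete one edge of the cycle if there is one, and root the resulting tree.
Then repeatedly isolate a deepest node whose subtree has more than $\sqrt n$ nodes.
Each such operation puts more than $\sqrt n$ new nodes into components of size at most $\sqrt n$.
So we delete at most $(\Delta+1)\sqrt n$ edges in this last stage.

All components now have at most $\sqrt n$ nodes.
The total number of deleted edges is at most
\[
K\vol(X)+2\Delta\eps n+o(n)\le\big(Ke^{-\Delta/2}+6K\Delta\eps+o(1)\big)n\le\big(\tfrac23\delta+o(1)\big)n .
\]
This contradicts (F2).
\end{proof}

\section{Proof of Theorem~\ref{thm:grid}}
\begin{proof}
\emph{Upper bound.}
Let $b=\lfloor(\log k/(D+1))^{1/D}\rfloor$, and assume first that $b\ge1$.
Deleting at most $Dn/b$ edges splits the grid into boxes with sides at most $b$.
A rooted component is determined by a site of $[b]^D$ and a set of edges of $[b]^D$.
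So the cEP of the remaining graph has at most $b^D2^{Db^D}\le k$ classes.
By Lemma~\ref{lem:upper} with $\Delta=2D$, its cost is at most $8D^2n/b$.
If $b=0$, then $k$ is bounded and the partition with one class has cost $O(n)$.

\emph{Lower bound.}
Regard $G$ as part of bond percolation on all of $\mathbb Z^D$.
Connectivity refers to open edges, and $\partial S$ is the set of open edges that leave $S$.
By a theorem of Pete~\cite[Theorem 1.2]{pete}, there are $\alpha,c_1>0$ such that the following event has probability at most $\exp(-c_1M^{1-1/D})$: the origin lies in a connected subset $S$ of the infinite cluster with $M\le|S|<\infty$ and $|\partial S|\le\alpha|S|^{1-1/D}$.
Fix $M$ such that this bound is smaller than the probability that the origin lies in the infinite cluster, and put $\alpha'=\min\{\alpha,1/M\}$.

Call a site \emph{anchored} if every finite connected set $S$ containing it has $|\partial S|\ge\alpha'|S|^{1-1/D}$.
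Every non-empty finite subset of the infinite cluster has $|\partial S|\ge1$.
So the origin is anchored with some probability $\beta>0$.
By the ergodic theorem, whp at least $\beta n/2$ sites of $[\ell]^D$ are anchored and at lattice distance more than $\log^2n$ from its boundary.

Let $1\le s\le\log^2n$, and let $F$ be an edge set that attains $\cut(s)$.
If a component $S$ of $G-F$ contains one of these sites, then $\partial S\subseteq F$ and $|\partial S|\ge\alpha's^{-1/D}|S|$.
Each edge leaves at most two components, so summing over them gives
\[
\cut(s)\ge\tfrac14\alpha'\beta\,n\,s^{-1/D}.
\]

The network is $(2D,1-p)$-noisy.
Apply Theorem~\ref{thm:main} with a fixed $\Delta\ge\max\{\Delta_0,2D\}$, so that $h_\Delta=0$.
For some $c_2>0$, whp
\[
\Gamma_k\ge c_2\,n(\log k)^{-1/D}-k\log k-n/k\qquad\text{for all }3\le k\le n .
\]
For $k\le n/\log^2n$ we have $k\log k\le n/\log n$, which is negligible compared with the first term because $D\ge2$.
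The term $n/k$ is at most a quarter of the first term once $k$ is at least a constant $k_0$.
For $3\le k<k_0$ we use $\Gamma_k\ge\Gamma_{k_0}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}
\begin{proof}
Lee's algorithm and color refinement both run in polynomial time.
Repeating the former $n$ times and keeping the smallest edge set, we may assume that whp $|F|=O(\log s)\cut(s)$.
Here $s=\lceil K\log k\rceil$, so $\log s=O(\log\log k)$.
By Theorem~\ref{thm:main}, whp $\cut(s)\le K(\Gamma_k+h_\Delta+k\log k+n/k)$.
By Lemma~\ref{lem:upper}, the returned partition has at most $(s+1)^{\Delta s}=k^{O(\log\log k)}$ classes and cost at most $4\Delta(|F|+h_\Delta)$.
Combining these bounds proves the theorem.
\end{proof}

\end{document}
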